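# On the Collapse of Softmax Policy Gradient over a Continuum of Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** With finitely many actions and exact gradients, softmax policy gradient converges to a global optimum at a $\Theta(1/t)$ rate. We determine what it does when its $K$ actions discretize a smooth problem on $[0,1]^d$. First, we solve the limiting gradient flow for bandits. It collapses at an explicit action, which is suboptimal whenever the initial logit has nonzero gradient at the optimum. A nondegenerate collapse is exponentially fast for $d=1$, takes finite time for $d=2$, and makes the learning curve jump for $d\ge3$. Second, we show that the $K$-action algorithm follows this flow for order $K$ iterations and then stalls, and we identify its policy after $e^{sK}$ iterations. Third, entropy regularization at any temperature $\tau>0$ restores global convergence to the regularized optimum. For $d\ge3$, moving past the collapse then takes time about $e^{\kappa/\tau}$, where $\kappa$ is exactly the height of the jump.

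## 1. Introduction

Softmax policy gradient is a basic policy optimization method, and its tabular theory is well developed. Agarwal et al. (2021) proved that it converges to a global optimum. Mei et al. (2020a) showed that the rate is $\Theta(1/t)$ and that entropy regularization makes it linear. For a $K$-armed bandit, their upper bound is $5K^2/t$ from the uniform policy. From other policies it involves the smallest probability ever given to the optimal action.

Later work showed that the transient can be long. Mei et al. (2020b) found bandit plateaus whose length is inversely proportional to the initial probability of the optimal action, and Aouali (2026) records plateaus of length proportional to $K$. Li et al. (2021) constructed MDPs with $S$ states that require $S^{2^{\Omega(1/(1-\gamma))}}$ iterations. For continuous actions, Leahy et al. (2022) and Chen et al. (2026) prove convergence under entropy regularization, with mean-field and log-linear policies respectively.

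These results do not describe the original update on a finely discretized smooth reward. There $K\to\infty$ and the reward gap vanishes, so the bounds of Mei et al. (2020a) degenerate. We ask three questions. *(i)* Does the limiting dynamics still find the optimum, and how fast? *(ii)* For how long does the limit describe the algorithm? *(iii)* What does entropy change?

*First*, the limit is fast but not global. It concentrates at a maximizer of the reward minus an explicit multiple of the reciprocal initial density. This action need not be a critical point of the reward, even if the reward is strongly concave. A narrow Gaussian policy moves a universal number $\rho_d$ of standard deviations and stops, and $\rho_d\to1$ as $d\to\infty$. The manner of collapse differs between $d=1$, $d=2$ and $d\ge3$.

*Second*, we compute the limit of the constant-step algorithm on the time scales $K$ and $e^{sK}$. On the second scale, the error after $k$ iterations behaves like $k^{-2/K}$. In MDPs, the algorithm can stall even from the uniform policy.

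*Third*, entropy changes which actions can be reached at all. We find its cost as $\tau\to0$, with the exact exponential constant for $d\ge3$.

The analysis uses the variable $e^{-\theta}$, which Barzdukas et al. (2026) use for finite softmax flows. It also uses conservation of the sum of the logits, which appears in Mei et al. (2020a). The threshold between two and three dimensions comes from the integrability of $|w|^{-2}$, as in the spherical model (Berlin and Kac, 1952). Kingman (1978) found a related condensation in selection dynamics.

Section 2 gives the setting. Sections 3 to 5 state the results, and Section 6 concludes. All proofs are in the appendix.

## 2. Notations and Settings

Actions lie in $X=[0,1]^d$. Integrals are over $X$ unless indicated, and $|E|$ is the volume of a set $E$. We write $\operatorname{osc}f=\max f-\min f$. Constants $c,C>0$ may change between lines.

The reward $r:X\to[0,1]$ and the initial logit $\theta_0$ are $C^3$. Let $r^*=\max r$ and $\Delta=r^*-r$.

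**Softmax transform.** For a logit $\theta$, set
$$y=e^{-\theta},\qquad Z=\int e^\theta,\qquad p=\frac1{Zy},\qquad J=\int pr .$$
We normalize $\int\theta_0=0$. All the dynamics below conserve $\int\theta$, so $Z\ge1$ by Jensen's inequality.

**Profiles.** For $\lambda\ge0$, define
$$U_\lambda=y_0-\lambda r-\min_X(y_0-\lambda r),\qquad \Phi(\lambda)=\int\log U_\lambda .$$
The zeros of $U_\lambda$ are the maximizers of $\lambda r-y_0$. For continuous $U\ge0$, let
$$b(U)=\inf\Big\{b>0:\int\log(b+U)\ge0\Big\},\qquad b_\lambda=b(U_\lambda).$$
The map $b$ is 1-Lipschitz in the sup norm, and $b(U)>0$ exactly when $\int\log U<0$.

**Assumption 1 (No flat extrema).** The reward has a unique maximizer $a^*$, which is interior and satisfies $\nabla^2r(a^*)\prec0$. For each compact $I\subset(0,\infty)$ there are $C,\alpha>0$ such that every $U=U_\lambda$ with $\lambda\in I$ satisfies
$$|\{U\le x\}|\le Cx^\alpha\qquad\text{for all }x>0.\tag{1}$$

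We make this assumption in all bandit results. Condition (1) holds if $\theta_0=0$. It also holds if $\theta_0$ is concave and $r$ is strongly concave, since $U_\lambda$ is then strongly convex.

## 3. Policy Gradient

### 3.1 The Algorithm and Its Flow

Divide $X$ into $K=n^d$ equal cubes and choose one action $a_i$ in each. Let $\pi_k=\operatorname{softmax}(\vartheta_k)$ and $J_k=\sum_i\pi_k(i)r(a_i)$. Initialize $\vartheta_0(i)=\theta_0(a_i)$, shifted to have mean zero. Fix $0<\eta\le2/5$.

**Update 1 (Mei et al., 2020a).** $\ \vartheta_{k+1}(i)=\vartheta_k(i)+\eta\,\pi_k(i)\,(r(a_i)-J_k)$.

Since $K\pi_k$ is a density, one iteration is a step of length $\eta/K$ for the $L^2$ gradient flow of $J$:
$$\partial_t\theta=p\,(r-J).\tag{2}$$

### 3.2 Bandits with a Continuum of Actions

The function $\Phi$ determines where the flow ends.

**Lemma 1.** $\Phi$ is continuous on $(0,\infty)$ and negative near $0$. As $\lambda\to\infty$, $\Phi(\lambda)=\log\lambda+\int\log\Delta+o(1)$.

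Thus $\Phi$ has a first zero $\lambda_c\in(0,\infty)$. Write $U_c=U_{\lambda_c}$, and set
$$Z(\lambda)=\int\frac1{b_\lambda+U_\lambda},\qquad t_c=\int_0^{\lambda_c}Z(\lambda)\,d\lambda\in(0,\infty].$$

**Theorem 1 (Closed form).** The maximal solution of (2) in $C(X)$ is defined on $[0,t_c)$. It is given by
$$y_t=b_\lambda+U_\lambda,\qquad\text{where}\quad t=\int_0^\lambda Z(\lambda')\,d\lambda' .$$
As $t\uparrow t_c$, $y_t\to U_c$ uniformly. If $\nabla\theta_0(a^*)\ne0$, then $\sup_{t<t_c}J(t)<r^*$.

To describe the end of the flow, call $\lambda$ *regular* if $U_\lambda$ has a unique zero $a_\lambda$, which is interior and has positive definite Hessian.

**Lemma 2.** Near a regular value, $\Phi$ is $C^1$ and
$$\Phi'(\lambda)=\lim_{R\downarrow0}\int_{|a-a_\lambda|>R}\frac{r(a_\lambda)-r(a)}{U_\lambda(a)}\,da .$$

**Assumption 2 (Nondegenerate collapse).** The value $\lambda_c$ is regular, and $\Gamma:=\Phi'(\lambda_c)\neq0$.

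Because $\lambda_c$ is the first zero, $\Gamma>0$. Write $a_c=a_{\lambda_c}$, and define the *jump*
$$\kappa=\Gamma\Big/\int\frac1{U_c}.$$
The integral is finite exactly when $d\ge3$. So $\kappa=0$ for $d\le2$, and $\kappa>0$ otherwise.

**Theorem 2 (Three kinds of collapse).** Under Assumption 2, the following hold as $t\uparrow t_c$.

- If $d=1$, then $t_c=\infty$, $p_t\to\delta_{a_c}$ weakly, and $r(a_c)-J(t)=e^{-(c+o(1))t}$ for some $c>0$.
- If $d=2$, then $t_c<\infty$, $p_t\to\delta_{a_c}$ weakly, and $r(a_c)-J(t)\sim c/\log\frac1{t_c-t}$ for some $c>0$.
- If $d\ge3$, then $t_c<\infty$, $p_t$ converges in $L^1$ to the density proportional to $1/U_c$, and $r(a_c)-J(t)\to\kappa$.

The collapse point satisfies $\lambda_c\nabla r(a_c)=\nabla y_0(a_c)$. It is therefore a critical point of the reward only if it is also a critical point of the initial policy. We next verify Assumption 2 for two standard initializations.

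**Proposition 1 (Uniform initialization).** If $\theta_0=0$, then Assumption 2 holds, $a_c=a^*$, and
$$t_c=\iint\frac{\log\Delta(a)-\log\Delta(a')}{\Delta(a)-\Delta(a')}\,da\,da',\qquad \kappa=\Big(\int\frac1\Delta\Big)^{-1}.$$
The quotient is extended by continuity where the gaps agree.

**Theorem 3 (Gaussian initialization).** Let $r$ be strongly concave, and let $\bar a\ne a^*$ be interior. Take $p_0(a)\propto e^{-|a-\bar a|^2/(2\sigma^2)}$. For small $\sigma$, Assumption 2 holds and
$$a_c=\bar a+\rho_d\,\sigma\,\frac{\nabla r(\bar a)}{|\nabla r(\bar a)|}+o(\sigma).$$
Here $\rho_d$ is the unique positive zero of
$$\Psi_d(\rho)=\int_{\mathbb R^d}\log\Big(1-(1+\rho w_1)e^{-\rho w_1-|w|^2/2}\Big)dw .$$
It satisfies $1<\rho_d\le1+O(2^{-d/2})$.

To first order, the distance travelled depends on neither the slope of the reward nor the distance to the optimum.

### 3.3 Bandits with Many Actions

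For each fixed $K$, Update 1 does reach the best of its actions. Two lemmas show how this is compatible with collapse.

**Lemma 3 (Stability).** Let $U$ be continuous with $\min U=0$, and let $y>0$ satisfy $\int\log y=0$.

(a) If $\|y-U-\beta\|_\infty\le x$ for a constant $\beta$, then $\|y-U-b(U)\|_\infty\le2x$. In particular, $p\le1/(Z(U-2x))$ wherever $U>2x$.

(b) Suppose that $U$ satisfies (1), $\int\log U\ge s>0$, and $y\ge U-2x$. Then, as $x\downarrow0$,
$$\int_{\{U\le4x\}}\log\frac1y\ge s-o(1),\qquad \log Z\ge cx^{-\alpha}.$$
These estimates depend only on $s$ and the constants in (1).

Regard $y_k=e^{-\vartheta_k}$ as a function that is constant on each cube. Define a clock by
$$\ell_k=\frac{\eta}{KZ_k},\qquad\lambda_k=\sum_{j<k}\ell_j.$$

**Lemma 4 (Tracking).** For each $L$ there is a $C$ such that, whenever $\lambda_k\le L$,
$$\|y_k-b_{\lambda_k}-U_{\lambda_k}\|_\infty\le C\,(K^{-1/2}+K^{-1/d}).$$

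The bound does not involve the number of iterations, so it remains useful at exponential times.

**Assumption 3 (No near ties).** For a fixed $q>0$ and all large $K$, $|r(a_i)-r(a_j)|\ge K^{-q}$ whenever $i\ne j$.

If the critical points of $r$ are nondegenerate, then $|\{|r-v|\le x\}|\le C\sqrt x$ for all $v$. For independent uniform points in the cubes, a union bound then gives Assumption 3 with $q=8$ and probability $1-O(1/K)$.

**Theorem 4 (Limiting learning curve).** Let Assumption 3 hold and let $K\to\infty$. In (a) and (b), also let Assumption 2 hold.

(a) For $k=\lfloor tK/\eta\rfloor$, we have $J_k\to J(t)$ if $t<t_c$, and $J_k\to r(a_c)$ if $t>t_c$.

(b) If $k/K\to\infty$ and $\log k=o(K)$, then $J_k\to r(a_c)$.

(c) Let $\Lambda(s)=\inf\{\lambda:\Phi(\lambda)>s\}$. For all but countably many $s>0$, the policy at $k=\lfloor e^{sK}\rfloor$ concentrates on the zeros of $U_{\Lambda(s)}$. If $\nabla\theta_0(a^*)\ne0$, these zeros are suboptimal. For large $s$ there is then just one, and its gap is $(C_*+o(1))e^{-2s}$, where
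$$C_*=\tfrac12\,e^{2\int\log\Delta}\;\nabla y_0(a^*)^\top\big(-\nabla^2r(a^*)\big)^{-1}\nabla y_0(a^*).$$

**Remark 1.** For $d\ge3$, the expected reward rises by $\kappa-o(1)$ within $o(K)$ iterations. For $d\ge2$ and uniform initialization, $(t_c+o(1))K/\eta$ iterations suffice for every fixed accuracy. The $1/t$ lower bound of Mei et al. (2020a) concerns the opposite order of limits.

### 3.4 General MDPs

In an MDP, the early action values are inaccurate, and they act like a non-uniform initialization.

Consider finitely many states, with rewards $r(s,a)\in[0,1]$ and transitions $P(s'|s,a)$ that are $C^2$ in $a\in X$. Write
$$Q_V(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V(s').$$
Let $V^*$ be the optimal value over $X$. Let $\mathcal S_+$ be the set of states where the uniform policy has value strictly below $V^*$.

Run tabular softmax policy gradient on the $K$ actions from zero logits. Use a start distribution $\mu>0$ and $\eta=(1-\gamma)^3/8$, and write $V_k$ for the value at iteration $k$.

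**Theorem 5.** Suppose that a state $s$ has the following properties.

1. The functions $\max_aQ_V(s,a)-Q_V(s,\cdot)$ satisfy (1) uniformly over $0\le V\le1/(1-\gamma)$.
2. $Q_{V^*}(s,\cdot)$ has a unique maximizer $a^*$, which is interior.
3. For some direction $u$, the numbers $\partial_uP(s'|s,a^*)$ with $s'\in\mathcal S_+$ are nonnegative and not all zero.

Then there is $c>0$ such that $V^*(s)-V_k(s)\ge c$ for all large $K$ and all $k\le\exp(K^c)$.

For example, let action $a\in[0,1]$ pay $1-a^2$ and keep the agent in place with probability $a$. Otherwise the agent enters an absorbing state with zero reward. The hypotheses hold for every $\gamma\in(0,1)$, with $a^*=(1-\sqrt{1-\gamma^2})/\gamma$.

## 4. Entropy Regularized Policy Gradient

We return to bandits. The gradient flow of $\int p\,(r-\tau\log p)$ is
$$\partial_t\theta=p\,(\zeta-m),\qquad\zeta=r-\tau\theta,\qquad m=\int p\zeta.\tag{3}$$
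The non-uniform contraction of Mei et al. (2020a, Lemma 11) has a version that survives on the continuum.

**Proposition 2 (Global convergence).** For every $\tau>0$, the solution of (3) exists for all time, and
$$\operatorname{osc}\zeta_t\le\exp\big(-\tau e^{-2/\tau-\operatorname{osc}\theta_0}\,t\big)\operatorname{osc}\zeta_0 .$$
Hence $p_t$ converges uniformly to the density proportional to $e^{r/\tau}$.

The reward of this limit tends to $r^*$ as $\tau\to0$. Arbitrarily weak regularization therefore reaches rewards that the unregularized flow never attains.

## 5. How Long Does Entropy Take to Help?

For $0<\epsilon<r^*-r(a_c)$, let $T_\tau(\epsilon)$ be the first time at which (3) has $J\ge r(a_c)+\epsilon$. It is finite for small $\tau$.

**Theorem 6 (The barrier equals the jump).** Let Assumption 2 hold, and suppose $\nabla r(a_c)\ne0$.

(a) For each $\epsilon$ there is $c>0$ such that $T_\tau(\epsilon)\ge\exp(c\,\tau^{-d/(d+1)})$ for small $\tau$.

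(b) For each $\epsilon$, $\liminf_{\tau\downarrow0}\tau\log T_\tau(\epsilon)\ge\kappa$. Moreover,
$$\lim_{\epsilon\downarrow0}\ \limsup_{\tau\downarrow0}\ \tau\log T_\tau(\epsilon)=\kappa .$$

The hypotheses hold in the setting of Theorem 3. For $d\ge3$, a time exponential in $1/\tau$ is thus necessary even when the reward is strongly concave. The reason is that, just after collapse, $m$ is still close to $r(a_c)-\kappa$ on average. The logits near $a_c$ must rise to about $\kappa/\tau$ before entropy stops them. For $d\le2$, the time is still superpolynomial, but the barrier on the scale $1/\tau$ vanishes.

## 6. Conclusions and Future Work

On finely discretized smooth bandits, softmax policy gradient collapses quickly at an action determined by its initialization. The function $\Phi$ locates the collapse, gives the exponential time scale that follows, and determines the barrier for regularized dynamics.

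For $d\le2$ we have no upper bound matching Theorem 6(a), and we conjecture that its exponent is sharp. For MDPs we proved stalling under sufficient conditions, but did not identify the limiting learning curve. All our results concern exact gradients and one free logit per action. Sampling noise and shared parameters remain open.

## A. Proofs

We use three published facts about finite action sets.

- The bandit objective is $5/2$-smooth in the logits (Mei et al., 2020a, Lemma 2).
- The MDP objective is $8/(1-\gamma)^3$-smooth (Mei et al., 2020a, Lemma 7).
- For $\eta\le(1-\gamma)^2/5$, every state value is nondecreasing under softmax policy gradient (Agarwal et al., 2021, Lemma C.2).

### A.1 Proofs for Section 3.2: the flow

**Proof of Lemma 1.** By (1), the functions $\log U_\lambda$ are uniformly integrable for $\lambda$ in a compact subset of $(0,\infty)$. This gives continuity. Since $U_\lambda\le y_0-\min y_0+\lambda$, we have $\Phi(\lambda)<\int\log y_0=0$ for $\lambda<\min y_0$.

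For large $\lambda$, the function $U_\lambda/\lambda$ is a small $C^2$ perturbation of $\Delta$. It therefore has a unique zero $a_\lambda$ and is at least $c|a-a_\lambda|^2$. Uniform integrability gives the expansion. ∎

**Proof of Theorem 1.** The vector field in (2) is Lipschitz on bounded subsets of $C(X)$ and has integral zero. So a unique maximal solution exists, and $\int\log y_t=0$.

We have $\partial_ty=-(r-J)/Z$. With $\lambda=\int_0^tdt'/Z_{t'}$, this gives $y_t=U_\lambda+\min y_t$. Conservation forces $\min y_t=b_\lambda>0$, so $\lambda$ stays below $\lambda_c$.

The logit remains bounded while $\lambda$ stays in a compact subset of $[0,\lambda_c)$. Hence the solution exists exactly until $t_c$. Since $b_{\lambda_c}=0$, we get $y_t\to U_c$.

If $\nabla\theta_0(a^*)\ne0$, then $\nabla U_c(a^*)\ne0$, so $U_c(a^*)>0$. Thus $p_t\le1/y_t$ stays bounded near $a^*$ as $t\uparrow t_c$. A small fixed ball about $a^*$ then has probability at most $1/2$, and $\Delta\ge c$ outside it. Since $J$ is nondecreasing, $\sup J<r^*$. ∎

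**Proof of Lemma 2.** By the implicit function theorem, nearby values are regular and $a_\lambda$ is $C^1$. Also
$$U_\lambda\ge c|a-a_\lambda|^2,\qquad\partial_\lambda U_\lambda=r(a_\lambda)-r,\qquad \frac{d\,r(a_\lambda)}{d\lambda}=\nabla r^\top(\nabla^2U_\lambda)^{-1}\nabla r\,\Big|_{a_\lambda}\ge0.\tag{4}$$
For $b>0$, set
$$G(\lambda,b)=\int\frac{r(a_\lambda)-r}{b+U_\lambda}=\partial_\lambda\int\log(b+U_\lambda).$$
On a small ball, pair the points $a_\lambda\pm w$. Their numerators are $\mp\nabla r(a_\lambda)^\top w+O(|w|^2)$. Their denominators are at least $c|w|^2$ and differ by $O(|w|^3)$. The paired integrand is therefore bounded uniformly in $(\lambda,b)$.

By bounded convergence, $G$ extends continuously to $b=0$, where it equals the stated limit. Integrating in $\lambda$ and letting $b\downarrow0$ gives $\Phi'=G(\cdot,0)$. ∎

**Proof of Theorem 2.** Write $b=b_\lambda$ and $G=G(\lambda,b)$, so that $b\to0$ and $G\to\Gamma$. Differentiating $\int\log(b+U_\lambda)=0$ gives the first two identities below, and the third follows from the definition of $G$:
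$$\frac{db}{d\lambda}=-\frac GZ,\qquad\frac{db}{dt}=-\frac G{Z^2},\qquad r(a_c)-J=\frac GZ+\big(r(a_c)-r(a_\lambda)\big).$$
By (4), the last bracket lies in $[0,C(\lambda_c-\lambda)]$.

Let $H=\nabla^2U_c(a_c)$. Then $U_\lambda(a_\lambda+w)\sim\frac12w^\top Hw$ as $(\lambda,w)\to(\lambda_c,0)$.

*Case $d=1$.* We have $Z\sim c_1b^{-1/2}$, where $c_1=\int_{\mathbb R}(1+Hw^2/2)^{-1}dw$. Hence $d\log b/dt\to-\Gamma/c_1^2$, and $t_c=\infty$. Both $\lambda_c-\lambda$ and $G/Z$ have order $\sqrt b$. The claim follows with $c=\Gamma/(2c_1^2)$.

*Case $d=2$.* We have $Z\sim c_2\log(1/b)$, where $c_2$ is the area of $\{w^\top Hw\le2\}$. Hence
$$t_c-t\sim c_2^2\,b\log^2(1/b)/\Gamma,\qquad\lambda_c-\lambda=O(b\log(1/b)).$$
The claim follows with $c=\Gamma/c_2$.

In both cases $Z\to\infty$, so the density vanishes away from $a_c$.

*Case $d\ge3$.* By (4), the functions $1/(b+U_\lambda)$ are uniformly integrable. They converge to $1/U_c$ in $L^1$. Thus $Z$ is bounded, $t_c<\infty$, and $G/Z\to\kappa$. ∎

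**Proof of Proposition 1.** Here $U_\lambda=\lambda\Delta$ and $\Phi=\log\lambda+\int\log\Delta$. This gives Assumption 2, $a_c=a^*$, and the value of $\kappa$.

Write $b_\lambda=\lambda\beta$ and $g(\beta)=\int(\beta+\Delta)^{-1}$. Conservation gives $d\lambda/\lambda=-g\,d\beta$, and $Z=g/\lambda$. Therefore $t_c=\int_0^\infty g(\beta)^2d\beta$. Expand the square and integrate in $\beta$ first. ∎

**Proof of Theorem 3.** The quantity $\Phi=\int\log(U_\lambda/y_0)$ is unchanged when $y_0$ and $\lambda$ are multiplied by the same constant. So we may take $y_0=e^{|u|^2/2}$, where $u=(a-\bar a)/\sigma$. Choose the first axis along $\nabla r(\bar a)$, and set
$$\tilde r=\frac{r-r(\bar a)}{\sigma|\nabla r(\bar a)|},\qquad\beta=\lambda\sigma|\nabla r(\bar a)| .$$
As $\sigma\to0$, $\tilde r\to u_1$ locally in $C^3$. Also $|\tilde r|\le C|u|$ and $\nabla^2\tilde r=O(\sigma)$ everywhere.

For bounded $\beta$ and small $\sigma$, the function $y_0-\beta\tilde r$ is therefore uniformly strongly convex. Its minimizer tends to $\rho e_1$, where $\rho e^{\rho^2/2}=\beta$. With $w=u-\rho e_1$, the profile tends to $e^{\rho^2/2}D(w)$, where
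$$D(w)=e^{\rho w_1+|w|^2/2}-1-\rho w_1 .$$

The integrands in $\Phi$ and in $d\Phi/d\beta$ are $O(|u|e^{-|u|^2/2})$ at infinity. Near the minimizer, the first has a logarithmic singularity, and the second is bounded after pairing. So $\sigma^{-d}\Phi\to\Psi_d(\rho)$ uniformly for bounded $\beta$, together with its $\beta$-derivative.

The limiting derivative is a positive multiple of
$$\int_{w_1>0}w_1\Big(\frac1{D(-w)}-\frac1{D(w)}\Big)dw .$$
It is positive for $\rho>0$, because $D(w)-D(-w)=2(e^{|w|^2/2}\sinh\rho w_1-\rho w_1)>0$ when $w_1>0$. Thus $\Psi_d$ is strictly increasing. Assumption 2 and the formula for $a_c$ follow once we locate its zero.

Write $w=(w_1,w')$. The integrand of $\Psi_d$ is $\log(1+x)$, where
$$x=\phi(w_1)e^{-|w'|^2/2},\qquad\phi(v)=-(1+\rho v)e^{-\rho v-v^2/2}\ge-e^{-v^2/2}.$$
The integral $\int_{\mathbb R}\phi$ is a positive constant times $(\rho^2-1)e^{\rho^2/2}$. Since $\log(1+x)<x$ almost everywhere, $\Psi_d(1)<0$.

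The integrand is bounded below by the integrable function $\log(1-e^{-|w|^2/2})$. It tends to $+\infty$ on $\{w_1<0\}$ as $\rho\to\infty$. Fatou's lemma gives $\Psi_d\to\infty$, so $1<\rho_d<\infty$.

Finally, since $\phi\ge-1$, we have $x-\log(1+x)\le\phi^2\sum_{j\ge2}e^{-j|w'|^2/2}/j$. Integration gives
$$\frac{\Psi_d(\rho)}{\int_{\mathbb R^{d-1}}e^{-|w'|^2/2}dw'}\ge\int_{\mathbb R}\phi-\Big(\int_{\mathbb R}\phi^2\Big)\sum_{j\ge2}j^{-(d+1)/2}.$$
For a large constant $C$ and all large $d$, the right side is positive at $\rho=1+C2^{-d/2}$. ∎

### A.2 Proofs for Section 3.3: many actions

**Proof of Lemma 3.** (a) Evaluating at a zero of $U$ gives $\beta+x>0$. Also $\int\log(\beta+x+U)\ge0$, so $b(U)\le\beta+x$. If $\beta-x>b(U)$, then $\int\log y\ge\int\log(\beta-x+U)>0$, a contradiction. Hence $|\beta-b(U)|\le x$.

(b) Let $N=\{U\le4x\}$. Outside $N$, $\log y\ge\log U-4x/U$. On $N$, $\log U<0$ for small $x$. Therefore
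$$\int_N\log\frac1y=\int_{N^c}\log y\ge s-4\sqrt x-|\{U\le\sqrt x\}|=s-o(1).$$
Jensen's inequality gives $Z\ge|N|\exp(s/(2|N|))$. Now use $|N|\le Cx^\alpha$. ∎

**Proof of Lemma 4.** Let $g_k=\vartheta_{k+1}-\vartheta_k$. Smoothness gives $J_{k+1}-J_k\ge\|g_k\|_2^2/(2\eta)$. So $J_k$ is nondecreasing and $\sum_k\|g_k\|_2^2\le1$.

We have $y_k(i)g_k(i)=\ell_k(r(a_i)-J_k)$. Since $0\le e^{-g}-1+g\le g^2$ for $|g|\le1$,
$$y_{k+1}(i)=y_k(i)-\ell_k(r(a_i)-J_k)+\xi_k(i),\qquad0\le\xi_k(i)\le\ell_k|g_k(i)| .\tag{5}$$
For any set $E$ of iterations, Cauchy–Schwarz gives
$$\sum_{k\in E}\xi_k(i)\le\Big(\max_{k\in E}\ell_k\cdot\sum_{k\in E}\ell_k\Big)^{1/2}.\tag{6}$$
Since $\ell_k\le1/K$, the accumulated error is at most $\sqrt{L/K}$. Replacing the sampled functions by $y_0$ and $r$ costs $O(K^{-1/d})$. Apply Lemma 3(a). ∎

**Proof of Theorem 4.** Let $k(\lambda)$ be the first $k$ with $\lambda_k\ge\lambda$. Let $2x_K$ be the error bound in Lemma 4.

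*Step 1: before collapse.* Fix $\lambda<\lambda_c$. The profiles $b_{\lambda'}+U_{\lambda'}$ with $\lambda'\le\lambda$ are uniformly positive. So $Z_j=Z(\lambda_j)+o(1)$ for $j<k(\lambda)$, and
$$\frac{\eta\,k(\lambda)}K=\sum_{j<k(\lambda)}Z_j\ell_j\longrightarrow\int_0^\lambda Z(\lambda')\,d\lambda' .$$
Together with Lemma 4, this proves (a) for $t<t_c$.

*Step 2: the exponential scale.* We claim that for every $\lambda>0$,
$$K^{-1}\log k(\lambda)\longrightarrow\max_{[0,\lambda]}\Phi^+,\qquad\text{where }\Phi^+=\max(\Phi,0).\tag{7}$$

For the upper bound, separate a cube of smallest value in $\int\log y_j=0$. This gives
$$\frac{\log Z_j}K\le\frac1K\log\frac1{\min y_j}\le\int\log(b_{\lambda_j}+U_{\lambda_j}+2x_K)+\frac1K\log\frac1{2x_K}.$$
By Dini's theorem, the right side is $\Phi^+(\lambda_j)+o(1)$, uniformly for $\lambda_j\le\lambda$. This bounds every clock increment from below, as required.

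For the lower bound, take a compact interval $I\subset(0,\lambda)$ of positive length on which $\Phi\ge s>0$. While $\lambda_j\in I$, Lemma 3(b) gives $Z_j\ge\exp(K^c)$. By (6), the clock increments and the errors accumulated in this period are smaller than every power of $1/K$.

By (5), each difference $y_j(i)-y_j(i')$ is then affine in $\lambda_j$ up to such an error. Its slope has magnitude at least $K^{-q}$. The iterations with $|y_j(i)-y_j(i')|\le K^{-q-3}$ therefore advance the clock by at most $4K^{-3}$ in total.

Discard these iterations for all pairs. The remaining ones advance the clock by at least $|I|/2$. At each of them, at most one $y_j(i)$ is below $K^{-q-3}$. Lemma 3(b) now gives
$$s-o(1)\le\frac1K\log\frac1{\min y_j}+Cx_K^\alpha\log K .$$
Thus $\ell_j\le\eta\min y_j\le e^{-K(s-o(1))}$, and there are at least $e^{K(s-o(1))}$ such iterations. Letting $s$ approach the maximum proves (7).

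*Step 3: the plateau.* Let $k$ be as in (b), or as in (a) with $t>t_c$. Choose $k'$ with $k-k'\ge cK$ and $\liminf\eta k'/K\ge t_c$. Since $\Phi>0$ just to the right of $\lambda_c$, Steps 1 and 2 give $\lambda_{k'},\lambda_k\to\lambda_c$.

Hence $\sum_{k'\le j<k}\ell_j\to0$, and $Z_j\to\infty$ for some choice of $j\in[k',k)$. Lemma 3(a) gives $J_j\to r(a_c)$. By monotonicity, $\liminf J_k\ge r(a_c)$.

For $\lambda$ slightly above $\lambda_c$, Lemma 3 gives $J_{k(\lambda)}\to r(a_\lambda)$, and eventually $J_k\le J_{k(\lambda)}$. Letting $\lambda\downarrow\lambda_c$ finishes (a) and (b).

*Step 4: part (c).* The nondecreasing function $\Lambda$ has at most countably many discontinuities. At a continuity point $s$, (7) gives $\lambda_k\to\Lambda(s)$. Since $\Phi(\Lambda(s))=s>0$, Lemma 3 gives concentration.

If $\nabla\theta_0(a^*)\ne0$, no $U_\lambda$ is minimized at $a^*$. For large $\lambda$, the equation $\lambda\nabla r(a_\lambda)=\nabla y_0(a_\lambda)$ gives
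$$a_\lambda-a^*=\lambda^{-1}\nabla^2r(a^*)^{-1}\nabla y_0(a^*)+o(1/\lambda).$$
By Lemma 1, $\Lambda(s)\sim\exp(s-\int\log\Delta)$. A Taylor expansion of $r$ gives the constant $C_*$. ∎

### A.3 Proof for Section 3.4: MDPs

**Proof of Theorem 5.** Define $y_k$ and $Z_k$ at state $s$, and let $d_k(s)$ be its normalized discounted occupancy. The clock increment is now
$$\ell_k=\frac{\eta\,d_k(s)}{(1-\gamma)KZ_k},\qquad\text{so}\quad\eta\mu(s)\le KZ_k\ell_k\le1.$$
Smoothness gives $\sum_k\|g_k\|_2^2\le2\eta/(1-\gamma)\le1$. Advantages are bounded by $1/(1-\gamma)$. So (5) and (6) hold with the advantage in place of $r-J_k$, up to a constant factor in the error.

Put $\bar V_k=\lambda_k^{-1}\sum_{j<k}\ell_jV_j$. Since $Q_V$ is affine in $V$, Lemma 4 holds with the profile
$$U=\max f_k-f_k,\qquad f_k=\lambda_kQ_{\bar V_k}(s,\cdot).$$
By property 1, there is a fixed $L\ge1$ such that $\int\log U\ge1$ whenever $\lambda_k\ge L$. Lemma 3(b) gives $Z_k\ge\exp(K^c)$ while $\lambda_k\in[L,L+1]$. Therefore $\lambda_k\le L+1$ for all $k\le\exp(K^c)$.

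While all logits lie in $[-1,1]$, each moves by at most $C/K$ per iteration. For small fixed $\delta$ and $j\le\delta K$, the value $V_j$ is thus within $O(\delta)+o(1)$ of the uniform policy's value. These iterations advance the clock by a positive constant.

Consider $\delta K\le k\le\exp(K^c)$, and let $W_k=\sum_{j<k}\ell_j(V^*-V_j)$. The early iterations give $W_k\ge c$ on $\mathcal S_+$. Outside $\mathcal S_+$, monotonicity gives $W_k=o(1)$. Properties 2 and 3 now imply
$$\partial_uf_k(a^*)=-\gamma\sum_{s'}\partial_uP(s'|s,a^*)W_k(s')\le-c .$$

The functions $f_k$ are bounded in $C^2$, so $U\ge c$ on a fixed ball about $a^*$. By Lemma 3(a), the policy density is bounded on that ball. A smaller fixed ball therefore has probability at most $1/2$, and
$$V^*(s)-V_k(s)\ge\sum_i\pi_k(i|s)\big(V^*(s)-Q_{V^*}(s,a_i)\big)\ge c .$$
Monotonicity covers $k<\delta K$. ∎

### A.4 Proofs for Sections 4 and 5: entropy

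**Proof of Proposition 2.** We have $\partial_t\zeta=-\tau p(\zeta-m)$, and $m$ lies between the extrema of $\zeta$. Differentiating the maximum and the minimum gives, for almost every $t$,
$$\partial_t\operatorname{osc}\zeta\le-\tau(\min p)\operatorname{osc}\zeta .$$
Thus $\operatorname{osc}\theta\le(1+\operatorname{osc}\zeta_0)/\tau\le2/\tau+\operatorname{osc}\theta_0$. Since $\int\theta=0$, the solution is bounded and hence global. Finally, $\min p\ge e^{-\operatorname{osc}\theta}$. ∎

**Proof of Theorem 6.** Use the clock $\lambda=\int dt/Z$, and write primes for $\lambda$-derivatives. Elapsed time is $\int Z\,d\lambda$, and
$$y'=m-\zeta=m-r-\tau\log y .\tag{8}$$
We work on $[0,L]$ with $L=\lambda_c+1$, for small $\tau$. The preceding proof gives $|y'|\le2$ and $|\theta|\le C/\tau$. Hence $y\le C$, and conservation gives $\int|\theta|\le C$.

*Step 1: tracking.* Once $m(\cdot)$ is given, (8) is a scalar ODE depending smoothly on $y_0(a)$ and $r(a)$. So $y$ is $C^2$ in $a$, and
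$$(\nabla y)'=-\nabla r-\frac\tau y\nabla y,\qquad(\nabla^2y)'=-\nabla^2r-\frac\tau y\nabla^2y+\frac\tau{y^2}\nabla y\,\nabla y^\top.\tag{9}$$
The first equation gives $|\nabla y|\le C$. Integrating (8) gives
$$y=U_\lambda+\beta(\lambda)+\xi_\lambda,\qquad\xi_\lambda=\tau\int_0^\lambda\theta\,d\lambda',$$
where $\beta(\lambda)$ does not depend on $a$. The function $\xi_\lambda$ is uniformly Lipschitz and has $L^1$ norm $O(\tau)$. Its sup norm is therefore $O(\tau^{1/(d+1)})$. By Lemma 3(a),
$$\|y-b_\lambda-U_\lambda\|_\infty\le C\tau^{1/(d+1)}.\tag{10}$$

*Step 2: averages away from $a_c$.* By Lemma 2, the mean of $r$ under the weight $1/U_c$, taken outside a ball about $a_c$, tends to $r(a_c)-\kappa$ as the radius shrinks.

Fix $\omega>0$. By (10), we can choose a closed ball $N$ about $a_c$, and then an arbitrarily small $\delta>0$, so that the following hold for $|\lambda-\lambda_c|\le\delta$ and small $\tau$.

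- On $N$, $|r-r(a_c)|\le\omega/2$.
- Outside $N$, $\theta$ is bounded independently of $\tau$.
- The $p$-averages of $r$ and $\zeta$ over $N^c$ are within $\omega$ of $r(a_c)-\kappa$.

For $\lambda\le\lambda_c-\delta$, the logit is bounded. There $J$ converges uniformly to its unregularized value, which is at most $r(a_c)$. Hence $J\le r(a_c)+\omega$ on $[0,\lambda_c+\delta]$. Taking $\omega<\epsilon$ gives
$$T_\tau(\epsilon)\ge\int_0^{\lambda_c+\delta}Z\,d\lambda.\tag{11}$$

*Step 3: part (a).* Let $I=[\lambda_c+\delta/2,\lambda_c+\delta]$. For small $\delta$, $\Phi$ is positive on $I$. Also $|a_\lambda-a_{\lambda'}|\ge c|\lambda-\lambda'|$ there, by (4) and $\nabla r(a_c)\ne0$.

Set $\bar\xi=\tau\int_0^L|\theta|\,d\lambda$. Then $-C\tau\le\xi_\lambda\le\bar\xi$ and $\int\bar\xi\le C\tau$. Let $x=(M\tau)^{2/(d+1)}$ for a large constant $M$.

If $\beta(\lambda)\le-x$, positivity of $y$ forces $\bar\xi\ge x/2$ on a ball of radius $c\sqrt x$ about $a_\lambda$. If this happened on half of $I$, we could select $c/\sqrt x$ disjoint such balls. That would give $\int\bar\xi\ge cx^{(d+1)/2}=cM\tau$, which is impossible for large $M$.

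So $y\ge U_\lambda-x-C\tau\ge U_\lambda-2x$ on at least half of $I$. There, Lemma 3(b) with $\alpha=d/2$ gives $\log Z\ge c\tau^{-d/(d+1)}$. Now apply (11).

*Step 4: the upper bound in (b).* Let $z=r(a_c)-\kappa-\omega$. At $\lambda_c-\delta$, we have $\min_N\zeta\ge z$.

On $[\lambda_c-\delta,\lambda_c+\delta]$, Step 2 gives $m\ge\min(z,\min_N\zeta)$. Since $\zeta'=-\tau e^\theta(\zeta-m)$, the function $\min_N\zeta$ is nondecreasing whenever it is below $z$. So it never falls below $z$, and $\tau\theta=r-\zeta\le\kappa+2\omega$ on $N$.

The clock therefore reaches $\lambda_c+\delta$ by time $Ce^{(\kappa+2\omega)/\tau}$. At that moment, (10) and Lemma 3 give $J\to r(a_{\lambda_c+\delta})>r(a_c)$. Thus $\limsup\tau\log T_\tau(\epsilon)\le\kappa+2\omega$ for all sufficiently small $\epsilon$.

It remains to prove the lower bound in (b). For $d\le2$ it follows from (a), so let $d\ge3$.

*Step 5: the onset of collapse.* Set $h=\tau^3$. Let $\hat\lambda$ be the first clock value at which
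$$\min y=h^2\qquad\text{or}\qquad E(\lambda):=\max_a\int_0^\lambda\frac\tau y\,d\lambda'=\sqrt\tau .$$
Before any fixed $\lambda<\lambda_c$, neither event occurs for small $\tau$, by (10). At any fixed $\lambda$ slightly above $\lambda_c$, Lemma 3(b) gives $Z>h^{-2}$, so the first event has occurred. Hence $\hat\lambda\to\lambda_c$.

Up to $\hat\lambda$, the integrating factors in (9) lie in $[e^{-\sqrt\tau},1]$. The last term in (9) is positive semidefinite. Therefore
$$\nabla^2y\succeq\nabla^2U_\lambda-C\sqrt\tau\,\mathrm{Id}.$$
With (10), this gives $y(a)\ge c|a-\arg\min y|^2$ on $[\lambda_c-\delta,\hat\lambda]$, for small $\delta$. Since $d\ge3$, the functions $1/y$ are uniformly integrable on this interval. They are thus arbitrarily close to $1/U_c$ in $L^1$ when $\delta$, and then $\tau$, are small.

We also have $|\tau\theta|=O(\tau\log(1/\tau))$ up to $\hat\lambda$. So $m$ is close to $r(a_c)-\kappa$ on this interval, and (8) gives $y'\le-\kappa/2$ on a small fixed ball about $a_c$. On that ball,
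$$\int_{\lambda_c-\delta}^{\hat\lambda}\frac{d\lambda}y\le\frac2\kappa\log\frac C{h^2}.$$
Outside the ball, and before $\lambda_c-\delta$, $y$ is bounded below. Hence $E(\hat\lambda)=O(\tau\log(1/\tau))<\sqrt\tau$, so it is the first event that occurs.

Writing $\hat y=y(\hat\lambda)$, we have shown
$$\min\hat y=h^2,\qquad|\{\hat y\le x\}|\le Cx^{d/2},\qquad 1/\hat y\to1/U_c\ \text{ in }L^1 .$$

*Step 6: the barrier.* Let $y_+=y(\hat\lambda+h)$. Let $\bar m$ and $\bar\theta$ be the averages of $m$ and $\theta$ over $[\hat\lambda,\hat\lambda+h]$. By (8),
$$y_+=\hat y+h(\bar m-r+\tau\bar\theta).\tag{12}$$

Conservation says that $\int\log(y_+/\hat y)=0$. Split this integral at $B=\{\hat y\le h\log(1/\tau)\}$. The contribution of $B$ has magnitude at most
$$C\tau^{-1}\big(h\log(1/\tau)\big)^{3/2}=o(h).$$
Outside $B$, the bound $|y'|\le2$ shows that $y/\hat y=1+o(1)$ throughout the interval. There $\tau\bar\theta=o(1)$, and (12) gives, uniformly,
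$$\log(y_+/\hat y)=h\,(\bar m-r+o(1))/\hat y .$$
Dividing by $h$, we obtain $\int(\bar m-r)/U_c\to0$. That is, $\bar m\to r(a_c)-\kappa$.

The minimizer of $\hat y$ tends to $a_c$. On the ball of radius $h^2$ about it, $\hat y\le Ch^2$. Since $y_+>0$, (12) gives $\tau\bar\theta\ge\kappa-o(1)$ on that ball. By Jensen's inequality,
$$\int_{\hat\lambda}^{\hat\lambda+h}Z\,d\lambda\ge c\,h^{2d+1}e^{(\kappa-o(1))/\tau}.$$
Together with (11), this gives $\liminf\tau\log T_\tau(\epsilon)\ge\kappa$. ∎
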